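# An Exponential Tradeoff Between Neurons and Rectifiers in Unnested Recurrent Networks for Exact $L_1$ Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xia's compact cooperative recurrent neural network (CRNN) uses more than $m$ neurons to compute an $L_1$ estimator from $m$ observations. We ask how many can be saved by any continuous piecewise linear network with arbitrary dense weights and no activation nested inside another. For a scalar problem with geometrically decreasing weights, we prove that a network with $N$ neurons and $K$ rectifiers whose equilibria give the exact estimator satisfies $N\ln(2e(1+K/N))\ge(m-1)/28$. No stability is assumed. Thus linearly many rectifiers require $\Omega(m)$ neurons, and polynomially many require $\Omega(m/\log m)$. The latter order is attained if only the equilibria must be correct. For the same problem, a globally exponentially stable network comes within a factor $O(\log\log m)$ of it. For the ordinary median, we prove $N=\Omega(m/\log^2K)$ when the equilibrium is unique.**

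***Index Terms*—Least absolute deviation, lower bounds, network size, recurrent neural networks, weighted median.**

## I. Introduction

Consider the least absolute deviation (LAD) problem

$$\min\ \|\mathbf Dx-d\|_1\quad\text{s.t.}\quad \mathbf Bx=\mathbf b,\quad \mathbf Ax\le\mathbf p,\quad x\in\Omega \tag{1}$$

with $n$ unknowns, $m$ observations, $l$ equalities and $r$ inequalities. When $\Omega$ is a box or $R^n$, the CRNN of Xia [1] solves feasible instances with $n+m+l+r$ neurons (state variables). Its vector field is a linear combination of affine functions and of saturations and rectifications of affine functions. Its main advantage over its predecessor is that the box costs no neurons. Later work sought simpler and smaller networks [2]–[4].

The CRNN spends one neuron on each observation, even when $n=1$. A network of the same type could instead mix all observations and neurons in every activation, and could use many more activations than neurons. We know of no published lower bound for such networks.

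This paper gives one. Let $N$ be the number of neurons and $K$ the total number of breakpoints of the activations. All results concern piecewise linear, unnested activations and exact outputs.

1. For a scalar LAD problem with geometric weights, $K+N\ge(N/2e)\exp((m-1)/28N)$ (Theorem 1). The equilibria may be nonunique, unbounded or unstable. On this problem the size of the CRNN is therefore optimal up to a constant factor when $K=O(m)$, and up to a factor $O(\log m)$ when $K$ is polynomial.
2. For the same problem and any fixed $\varepsilon>0$, a globally exponentially stable network has $N=O(m\log\log m/\log m)$ and $K\le m^{1+\varepsilon}$ (Example 1).
3. If convergence is not required, $N=O(m/\log m)$ and $K\le m^{1+\varepsilon}$ suffice for every unconstrained problem with fixed $n$ (Example 2).
4. If the estimator corrects $\kappa$ outliers and the network has a unique equilibrium, then $N=\Omega(\kappa/\log^2K)$ (Theorem 2).

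## II. Lower Bounds on the Number of Neurons

### A. Network Model

The matrices in (1) are fixed, and $d\in R^m$ is the input. An *unnested network* with $N\ge1$ neurons and $K$ rectifiers has state and output equations

$$\frac{du}{dt}=F(u,d),\qquad w=G(u,d),\qquad u\in R^N,$$

where $H=(F,G)$ has the form

$$H(u,d)=L(u,d)+\sum_{k=1}^Kc_k\,|h_k(u,d)|,\qquad h_k(u,d)=a_k^Tu+b_k^Td+\gamma_k. \tag{2}$$

Here $L$ is affine, and all coefficients are arbitrary and may depend on the matrices in (1). A continuous piecewise linear scalar activation with $j$ breakpoints counts as $j$ rectifiers. Without constraints, the CRNN has $N=m+n$ and $K=2m$.

The network is *exact* on an open set $\mathcal U\subseteq R^m$ if, for every $d\in\mathcal U$, it has an equilibrium and the output at every equilibrium is optimal. A network whose state always converges to an equilibrium with optimal output is exact, because each equilibrium is a trajectory. The definition applies equally to the iteration $u\leftarrow u+F(u,d)$.

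Our test problem has $m=4q+1$ observations:

$$\min_{x\in R}\ \sum_{j=1}^q3^{\,q-j}\sum_{i=4j-3}^{4j}|x-d_i|\;+\;|x-d_m|. \tag{3}$$

It is LAD estimation of a level with exponential forgetting over batches of four samples. Rescaling the inputs, which changes neither $N$ nor $K$, puts it in the form (1).

The weights are integers with odd sum, so the minimizer $\mu_q(d)$ is unique. The observations after batch $j$ have total weight $2\cdot3^{q-j}-1$. Hence the first batch decides the sign of the derivative of (3) unless its four signs are balanced, in which case the remaining observations decide it. This gives

$$\mu_q(d)=\operatorname{med}\big(d_1,d_2,d_3,d_4,\ \mu_{q-1}(d_5,\dots,d_m)\big),\qquad \mu_0(t)=t. \tag{4}$$

Call a vector-valued function $f(v)=Mv+\sum_k\tilde c_k|\ell_k^Tv|$ a *ridge sum*. Write $I(u,d)=\{k:h_k(u,d)=0\}$. The following proposition eliminates the state locally.

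*Proposition 1:* Let $H(u,d)=0$, $I=I(u,d)$ and $Y=\{y:a_k^Ty=0\text{ for all }k\in I\}$. For each $U\in R^{N\times m}$ there is a ridge sum $f$ with at most $K$ terms such that $f(v)=0$ if and only if some $z\in Uv+Y$ satisfies

$$H(u+tz,d+tv)=0\quad\text{for all small }t\ge0. \tag{5}$$

*Proof:* For $k\notin I$, the function $|h_k|$ is affine near $(u,d)$. So there are matrices $M_1,M_2$ such that, for each $(z,v)$ and all small $t\ge0$,

$$H(u+tz,d+tv)=t\Big[M_1z+M_2v+\sum_{k\in I}c_k|a_k^Tz+b_k^Tv|\Big].$$

Put $z=Uv+y$ with $y\in Y$. Then $y$ enters only through $M_1y$. Let $f(v)$ be the bracket at $y=0$, projected onto the orthogonal complement of $M_1Y$. ∎

### B. Comparison

Continuity, exactness and the absence of nesting are all needed for our lower bound. The discontinuous subgradient flow solves (3) with one neuron (see [5]). The gradient flow of a Huber smoothing solves it approximately with one neuron. By (4), the flow $\dot x=\mu_q(d)-x$ solves it with one neuron and $O(m)$ nested rectifiers. The ellipsoidal activation of [1] is not piecewise linear and lies outside (2).

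Our bounds do apply to a nested network if each rectifier whose argument contains another rectifier is charged as a neuron. Indeed, such an argument $g$ can be replaced by a new state $v$ with $\dot v=g-v$, which preserves the equilibria. In particular, a feedforward rectifier network of any depth, with $K_1$ units in its first hidden layer and $N$ in the later ones, becomes an unnested network with $N$ neurons, $K_1+N$ rectifiers and a unique equilibrium.

The closest earlier lower bounds concern networks without feedback. Wagstaff *et al.* [6] show that a continuous representation $\rho(\sum_i\phi(d_i))$ of the maximum needs $\phi$ to have at least $m$ components. There each term sees only one observation. Safran [7] and Dutta, Safran and Valiant [8] bound the widest layer of a rectifier network for the maximum and the median. Their bounds are at most quadratic, so they do not restrict the later layers once the first has $m^2$ units.

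We use two ideas from this literature. The kinks of one rectifier layer extend along whole hyperplanes [9], and inputs of very different sizes fix the signs of rectifiers [7]. The main additional difficulty here is that a recurrent network can select among many equilibria in a way that depends on all the data. We handle it by counting candidates and eliminating a fixed fraction at each step, in the spirit of the halving argument of online learning [10].

### C. Lower Bound for Geometric Weights

Call $I\subseteq\{1,\dots,K\}$ *independent* if the vectors $a_k$, $k\in I$, are linearly independent. A *basis* of an arbitrary set $I$ is a maximal independent subset. Let $\rho(I)$ be the size of a basis, let $\nu(I)$ be the number of bases, and put

$$\beta(I)=4^{\rho(I)}\nu(I)\ge1.$$

Let $I'\subseteq I$. If the ranks agree, the bases of $I'$ are the bases of $I$ contained in $I'$. In general, adjoining one fixed set extends every basis of $I'$ to a basis of $I$, so $\nu(I')\le\nu(I)$. Thus

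$$\beta(I')\le\beta(I)/4\quad\text{if }\rho(I')<\rho(I). \tag{6}$$

Call $\eta\in R^K$ *generic* if the equations $a_k^Tu+\eta_k=0$, $k\in I$, are inconsistent for every dependent $I$. Generic vectors are dense. A *chamber* of a family of affine functions is a nonempty set obtained by prescribing a strict sign for each of them. We need two classical facts.

*Lemma 1:*

(a) (Zaslavsky [11]) For generic $\eta$, the number of chambers of the functions $a_k^Tu+\eta_k$, $k\in I$, equals the number of independent subsets of $I$, including the empty set.

(b) (Hoffman [12]) For each matrix $M$ there is a constant $C$ such that every point $u$ is within distance $C\|(Mu-g)_+\|$ of every nonempty polyhedron $\{z:Mz\le g\}$.

Put $\eta(d)=(b_k^Td+\gamma_k)_k$. Let $\mathcal T(\eta)\subseteq\{\pm1\}^K$ be the set of sign vectors of the chambers of all $K$ functions $a_k^Tu+\eta_k$. For $\sigma\in\{\pm1\}^K$, define

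$$P_\sigma(d)=\{u:\sigma_kh_k(u,d)\ge0\text{ for all }k\}.$$

*Lemma 2:* For each $d$, the multiset $\mathcal P(d)$ of nonempty sets $P_\sigma(d)$, $\sigma\in\mathcal T(\eta)$, is the same for all generic $\eta$ in some open neighborhood of $\eta(d)$. Its members cover $R^N$, and their number is at most

$$S:=\sum_{i=0}^N\binom Ki\le\binom{K+N}{N}\le\big(e(1+K/N)\big)^N. \tag{7}$$

*Proof:* Partition $R^N$ into cells according to the signs, in $\{-1,0,1\}$, of the functions $h_k(\cdot,d)$. Choose one point in each cell. Let $u$ be one of these points and let $I=I(u,d)$. Then $u\in P_\sigma(d)$ exactly when $\sigma_k=\operatorname{sign}h_k(u,d)$ for all $k\notin I$.

By Lemma 1(b), each chamber of the subfamily $a_k^Tz+\eta_k$, $k\in I$, lies at distance $O(\|\eta-\eta(d)\|)$ from $u$. For $\eta$ near $\eta(d)$, it therefore contains a point where each remaining function has the sign of $h_k(u,d)$. So the vectors $\sigma\in\mathcal T(\eta)$ with $u\in P_\sigma(d)$ correspond bijectively to the chambers of the subfamily. By Lemma 1(a), their number is positive and independent of $\eta$.

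Every nonempty $P_\sigma(d)$ is the closure of a cell, and it contains $u$ exactly when it contains the closure of the cell of $u$. Thus, for each closed cell $P$, the total multiplicity of the closed cells containing $P$ is positive and independent of $\eta$. Descending induction on inclusion shows that each multiplicity is independent of $\eta$. The bound on the number of members follows from Lemma 1(a). ∎

The next lemma is the obstruction that we apply in each batch. Define

$$s^1=(1,-1,1,-1),\quad s^2=(-1,1,1,-1),\quad s^3=(-1,-1,1,1),\quad s^*=(1,1,1,0),$$

and put $v(s)=(s_1,\delta s_2,\delta^2s_3,\delta^3s_4)$.

*Lemma 3:* Let $f$ be a ridge sum on $R^4$. For all sufficiently small $\delta>0$, if $f$ vanishes at $v(s^1)$, $v(s^2)$ and $v(s^3)$, then it vanishes at $v(s^*)$.

*Proof:* Discard terms with $\ell_k=0$, and let $i(k)$ be the index of the first nonzero entry of $\ell_k$. For small $\delta$ and each of the four vectors $s$, the sign of $\ell_k^Tv(s)$ is $s_{i(k)}\operatorname{sign}\ell_{k,i(k)}$. Hence

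$$f(v(s))=\sum_{i=1}^4\delta^{i-1}s_i\,g_i(s),\qquad g_i(s)=Me_i+\sum_{k:\,i(k)\le i}\tilde c_k\,\ell_{ki}\,s_{i(k)}\operatorname{sign}\ell_{k,i(k)}.$$

Each $g_i$ is an affine function of $s_1,\dots,s_i$ alone. A nonzero polynomial has no sufficiently small positive root. So for small $\delta$, the hypothesis forces every $g_i$ to vanish at $s^1$, $s^2$ and $s^3$. Since

$$(1,1,1)=(1,-1,1)+(-1,1,1)-(-1,-1,1)$$

is an affine combination, $g_1$, $g_2$ and $g_3$ vanish at $s^*$. The fourth term vanishes because $s_4^*=0$. ∎

*Theorem 1:* Every unnested network that is exact for (3) on an open neighborhood $\mathcal U$ of $d=0$ satisfies

$$N\ln\big(2e(1+K/N)\big)\ \ge\ \frac{m-1}{28}. \tag{8}$$

*Proof:* Call $d\in\mathcal U$ *$j$-balanced* if each of its first $j$ batches has two positive and two negative entries, and all later entries are zero. For such $d$ the minimizer is $0$, so $H(\cdot,d)$ has a zero.

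*Step 1: A potential.* For $P\in\mathcal P(d)$, let $Z(P,d)=\{u\in P:H(u,d)=0\}$. This set is convex because $H(\cdot,d)$ is affine on $P$. When it is nonempty, let $I(P,d)$ be the set of $k$ for which $h_k(\cdot,d)$ vanishes on all of it. Define, counting multiplicities,

$$\Phi(d)=\sum_{P\in\mathcal P(d),\ Z(P,d)\ne\emptyset}\beta\big(I(P,d)\big).$$

By Lemma 2, $\Phi(d)\ge1$ for balanced $d$, and $\Phi(0)\le4^NS^2$. Fix a $j$-balanced $d$ with $j<q$. We will find a $(j+1)$-balanced $d'$ with

$$\Phi(d')\le\tfrac34\Phi(d). \tag{9}$$

*Step 2: No basis accepts three directions.* For each $P$ with $Z(P,d)\ne\emptyset$, fix a point $u_P$ in the relative interior of $Z(P,d)$. No $h_k$ changes sign on $P$, so $I(P,d)=I(u_P,d)$. Say that a basis $J$ of this set *accepts* $v\in R^m$ if, for some $z$, the map $H$ and all $h_k$ with $k\in J$ vanish at $(u_P+tz,d+tv)$ for all small $t\ge0$.

Choose $U$ with $a_k^TU=-b_k^T$ for $k\in J$. The conditions on the $h_k$ then say that $z\in Uv+Y$. By Proposition 1, the accepted directions form the zero set of a ridge sum.

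Place $v(s^1),v(s^2),v(s^3),v(s^*)$ in the coordinates of batch $j+1$ to obtain $v^1,v^2,v^3,v^*\in R^m$. There are finitely many pairs $(P,J)$, so one value of $\delta$ satisfies Lemma 3 for all of them.

A basis accepting $v^1$, $v^2$ and $v^3$ would accept $v^*$. The network would then have an equilibrium with output $0$ at $d+tv^*$ for small $t>0$. But batch $j+1$ of this vector has three positive entries and the earlier batches are balanced, so its minimizer is positive by (4). Hence each basis accepts at most two of the three directions.

Write $\rho(P)$ and $\nu(P)$ for the rank and the number of bases of $I(P,d)$. Let $\nu_i(P)$ count the bases that accept $v^i$. We have shown that

$$\nu_1(P)+\nu_2(P)+\nu_3(P)\le2\nu(P). \tag{10}$$

*Step 3: The effect of a small move.* For $\sigma\in\{\pm1\}^K$ and $i\in\{1,2,3\}$, the set

$$Q_{\sigma,i}=\{(u,t):t\ge0,\ u\in P_\sigma(d+tv^i),\ H(u,d+tv^i)=0\}$$

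is a polyhedron. Its projection onto the $t$-axis is therefore a closed interval, possibly empty or unbounded. Choose $\epsilon>0$ smaller than every positive endpoint of these intervals. Make it also so small that each $d^i=d+\epsilon v^i$ lies in $\mathcal U$ and each $\eta(d^i)$ lies in the neighborhood that Lemma 2 gives for $d$. Each $d^i$ is $(j+1)$-balanced.

Fix $i$. A generic $\eta$ close enough to $\eta(d^i)$ defines both $\mathcal P(d)$ and $\mathcal P(d^i)$. Take $\sigma\in\mathcal T(\eta)$ with $Z(P_\sigma(d^i),d^i)\ne\emptyset$, and put $P=P_\sigma(d)$ and $I'=I(P_\sigma(d^i),d^i)$.

By the choice of $\epsilon$, the projection of $Q_{\sigma,i}$ contains $0$ and some $t_1>\epsilon$. Thus $Z(P,d)\ne\emptyset$, and $Q_{\sigma,i}$ contains a segment

$$(u_P+tz,\,t),\qquad 0\le t\le t_1.$$

For $k\in I'$, the affine function $\sigma_kh_k$ is nonnegative along this segment and vanishes at the interior point $t=\epsilon$. So it vanishes along the whole segment. Therefore $I'\subseteq I(P,d)$, and every basis of $I(P,d)$ contained in $I'$ accepts $v^i$. Together with (6), this gives

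$$\beta(I')\le4^{\rho(P)}\max\{\nu_i(P),\ \nu(P)/4\}.$$

The right side depends on $\sigma$ only through $P$. Summing over $\sigma$ gives

$$\Phi(d^i)\le\sum_{P\in\mathcal P(d),\ Z(P,d)\ne\emptyset}4^{\rho(P)}\max\{\nu_i(P),\ \nu(P)/4\}. \tag{11}$$

By Lemma 2, this sum runs over the same multiset for all three values of $i$.

*Step 4: Counting.* For each $P$, the three maxima in (11) add up to at most $9\nu(P)/4$. If one of them equals $\nu(P)/4$, this holds because the other two are at most $\nu(P)$. Otherwise it follows from (10). Hence $\sum_i\Phi(d^i)\le\frac94\Phi(d)$, and one of the $d^i$ satisfies (9).

Starting from $d=0$, apply (9) $q$ times. With (7) we obtain

$$(4/3)^q\le4^NS^2\le\big(2e(1+K/N)\big)^{2N}.$$

Since $q=(m-1)/4$ and $\ln(4/3)/8>1/28$, this proves (8). ∎

Thus $K=O(m)$ forces $N=\Omega(m)$, polynomial $K$ forces $N=\Omega(m/\log m)$, and $N=O(1)$ forces $K=2^{\Omega(m)}$.

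Adding constraints whose feasible set has $0$ in its interior does not affect the theorem, since they are inactive for small $d$. The same orders hold for every fixed $n$: append $n-1$ unknowns, each with one observation of its own, and set these observations to zero.

### D. Networks With a Unique Equilibrium

Say that $\mathbf D\in R^{m\times n}$ *corrects $\kappa$ outliers* if $0$ is the only minimizer of $\|\mathbf Dx-d\|_1$ whenever $d$ is $\kappa$-sparse, that is, has at most $\kappa$ nonzero entries. For the ordinary median, $\kappa=\lfloor(m-1)/2\rfloor$.

Assume $K\ge2$ and put $s=\lfloor\log_2K\rfloor+1$. The following lemma uses the standard halving argument for isolating one vector of a family (cf. [13]).

*Lemma 4:* A ridge sum with at most $K$ terms that vanishes on all $s$-sparse vectors vanishes identically.

*Proof:* Merge terms with parallel $\ell_k$ and delete zero terms. Suppose that a term remains. Choose a coordinate in which some $\ell_k$ is nonzero, and rescale all such $\ell_k$ to have entry $1$ there. These candidate vectors are distinct.

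While several candidates remain, choose a coordinate on which they disagree and keep those with a least frequent value. At most $\log_2K$ steps leave one candidate. On the subspace spanned by the at most $s$ chosen coordinates, its linear form is nonzero and is parallel to no other nonzero form in the sum. The sum therefore has a kink on this subspace, although it vanishes there.

So no term remains. The linear part is zero because it vanishes on each coordinate vector. ∎

*Theorem 2:* Let $\mathbf D$ correct $\kappa$ outliers. Suppose that an unnested network is exact for $\min_x\|\mathbf Dx-d\|_1$ on an open neighborhood $\mathcal U$ of $0$, and has only one equilibrium $u(d)$ for each $d\in\mathcal U$. Then

$$\kappa<s\,\big(1+2N\ln(4K)\big).$$

*Proof:* We may assume $\kappa\ge s$. Fix a $(\kappa-s)$-sparse $d\in\mathcal U$, and put $I=I(u(d),d)$.

For each $v$, the pairs $(u,t)$ with $t\ge0$ and $F(u,d+tv)=0$ form finitely many polyhedra. The projection of one of them contains an interval $[0,t_1]$ with $t_1>0$. By uniqueness, $u(d+tv)=u(d)+tz(v)$ for some $z(v)$ and all small $t\ge0$. For small $t>0$, the rectifiers vanishing at this equilibrium form the set

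$$I_v=\{k\in I:a_k^Tz(v)+b_k^Tv=0\}.$$

Say that $v$ *removes* the bases of $I$ that are not contained in $I_v$. We claim that some coordinate vector $e_i$ removes at least a fraction $1/(2s)$ of the bases, or some $s$-sparse vector removes at least half.

Suppose not, and define $U$ by $Ue_i=z(e_i)$. For each $s$-sparse $v$, some basis is removed neither by $v$ nor by any $e_i$ with $v_i\ne0$. Hence $z(v)\in Uv+Y$. The output at $d+tv$ is zero, so (5) holds. The ridge sum of Proposition 1 thus vanishes on all $s$-sparse vectors, and by Lemma 4 it vanishes everywhere.

Now take $v=\mathbf D\xi$ with $\xi\ne0$. By Proposition 1 and exactness, $0$ is optimal for $d+t\mathbf D\xi$ when $t>0$ is small. Then $-t\xi$ is optimal for $d$, a contradiction. This proves the claim.

By the claim and (6), for some $j\in\{1,s\}$ a small change in at most $j$ coordinates multiplies $\beta(I)$ by at most $1-j/(2s)$. Start at $d=0$, where $\beta(I)\le(4K)^N$. Repeat until the sum $T$ of the numbers $j$ exceeds $\kappa-s$. Then $1\le(4K)^Ne^{-T/(2s)}$, which gives the bound. ∎

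## III. Illustrative Examples

The two constructions below show how close Theorem 1 is to the truth. They concern size only and are not proposed as practical circuits.

*Example 1:* For every $1\le g\le q$, problem (3) has an exact unnested network with

$$N=2\lceil q/g\rceil,\qquad K\le2N\,(4g+1)!$$

that is globally exponentially stable, with constants independent of $d$.

*Proof:* By (4), $\mu_q$ is a cascade of $\lceil q/g\rceil$ stages. Each stage computes $\mu=\mu_g(y)$, where $y\in R^p$, $p=4g+1$, consists of $4g$ observations and the output of the preceding stage. The first stage takes $d_m$ as its last input and may be shorter. We realize each stage with two neurons. The auxiliary function below is of the kind used to write a piecewise linear function as a difference of convex functions [14].

Put $\phi(y)=\sum_{i<j}|y_i-y_j|$. For an ordering $\pi$ of the coordinates, let $\phi_\pi$ be the linear function that equals $\phi$ on vectors with this ordering. Let $i(\pi)$ be the index of their weighted median. The difference $\phi(y)-\phi_\pi(y)$ is twice the sum of $|y_i-y_j|$ over the pairs whose order in $y$ contradicts $\pi$. We claim that

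$$|y_{i(\pi)}-\mu|\le\phi(y)-\phi_\pi(y). \tag{12}$$

Suppose that $y_{i(\pi)}>\mu$. The indices that $\pi$ ranks at or above $i(\pi)$ carry more than half the weight. So do the indices $j$ with $y_j\le\mu$. A common index $j$ forms a contradicting pair with $i(\pi)$, and $y_{i(\pi)}-y_j\ge y_{i(\pi)}-\mu$. The case $y_{i(\pi)}<\mu$ is symmetric, so (12) holds.

The state equations of a stage, whose output is $x$, are

$$\begin{aligned}
\dot\tau&=\phi(y)-\tau,\\
\dot x&=\sum_\pi\Big[\big(y_{i(\pi)}-x-\tau+\phi_\pi(y)\big)_+-\big(x-y_{i(\pi)}-\tau+\phi_\pi(y)\big)_+\Big].
\end{aligned} \tag{13}$$

They use $2\,p!+\binom p2\le4\,p!$ unnested rectifiers. When $\tau=\phi(y)$, (12) shows that every bracket is zero or has the sign of $\mu-x$. The bracket for a true ordering of $y$ equals $\mu-x$.

Let $e_y,e_\tau,e_x$ be the distances of $y,\tau,x$ from their correct values for the data $d$. The right sides of (13) are globally Lipschitz. Hence, almost everywhere,

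$$\dot e_\tau\le-e_\tau+Ce_y,\qquad \dot e_x\le-e_x+C(e_\tau+e_y),$$

where $C$ depends only on $g$. Over the whole cascade, these inequalities form a triangular system with diagonal entries $-1$. This proves global exponential stability. ∎

For fixed $\varepsilon>0$ and large $m$, take $g=\lfloor\varepsilon\ln m/(5\ln\ln m)\rfloor$. Then $N=O(m\log\log m/\log m)$ and $K\le m^{1+\varepsilon}$. With constant $g$, any constant factor in the number of neurons can be saved while $K=O(m)$.

*Example 2:* For every $\mathbf D\in R^{m\times n}$ and $1\le p\le m$, the unconstrained problem has an unnested network that is exact on $R^m$, with

$$N=(n+2)\lceil m/p\rceil+n+1,\qquad K=O\big(n\,9^p\lceil m/p\rceil\big).$$

No convergence is claimed for this network.

*Proof:* We use the big-$M$ device of integer programming. Split the rows into $\lceil m/p\rceil$ blocks $\mathbf D_b$ of at most $p$ rows, and put $r_b=\mathbf D_bx-d_b$. For any $\tau>0$, the point $x$ is optimal exactly when there are vectors

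$$g_b\in\tau\,\mathbf D_b^T\,\partial\|\cdot\|_1(r_b)\quad\text{with}\quad\sum_bg_b=0.$$

For one block, the inclusion is a disjunction of $T\le3^p$ alternatives, one for each sign pattern. Alternative $j$ says that $r_b$ lies in the closure of the set with that pattern, and that $g_b/\tau$ lies in the corresponding zonotope. It is described by a family $\mathcal L_j$ of at most $3^p+2n+2p$ homogeneous linear inequalities $\ell(r_b,g_b,\tau)\le0$.

The neurons are $x$, $\tau$ and, for each block, $g_b$ and two scalars $\theta,\zeta$. Impose $\tau=1+\|\mathbf Dx-d\|_1$ and $\sum_bg_b=0$. For each block, impose

$$\begin{aligned}
&\sum_{j=1}^T|\theta-j\tau|-\sum_{j=1}^{T-1}\big|\theta-(j+\tfrac12)\tau\big|-\tfrac{T-1}2\tau=0,\\
&\theta+2\sum_{j=1}^T(\theta-j\tau)_+-\zeta=0,\\
&\sum_{j=1}^T\sum_{\ell\in\mathcal L_j}\Big(\ell(r_b,g_b,\tau)-M(\zeta-2j\theta+j^2\tau)\Big)_+=0.
\end{aligned}$$

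The first left side is the distance from $\theta$ to $\{\tau,\dots,T\tau\}$, so $\theta=i\tau$ for some $i$. The second equation gives $\zeta=i^2\tau$. The factor multiplying $M$ is then $(i-j)^2\tau$, and the third equation enforces alternative $i$.

Conversely, if alternative $i$ holds, then $r_b$ and $g_b$ are $O(\tau)$. For a sufficiently large constant $M$, the choice $\theta=i\tau$, $\zeta=i^2\tau$ therefore satisfies all three equations.

There are at most $N$ equations in total. Take their residuals as the components of $F$, pad with zeros, and set $w=x$. ∎

For fixed $n$, this gives $K=N\,2^{O(m/N)}$. The exponent in Theorem 1 is thus optimal up to a constant factor under the hypothesis of that theorem. Taking $p$ to be a small multiple of $\log m$ gives $N=O(m/\log m)$ and $K\le m^{1+\varepsilon}$.

## IV. Conclusion

For unconstrained LAD estimation with fixed $n$, exact unnested networks with polynomially many rectifiers need $\Theta(m/\log m)$ neurons in the worst case. With $O(m)$ rectifiers they need $\Theta(m)$, which the CRNN attains. For problem (3), global exponential stability costs at most a further factor $O(\log\log m)$ in the polynomial case.

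We have not determined whether this factor is necessary, or whether convergent networks achieve the same saving for every $\mathbf D$. Our bound for equal weights requires a unique equilibrium, and the correct order without that assumption is also left open.
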